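\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\newcommand{\sd}{\trianglerighteq}
\newcommand{\DD}{\mathcal D}
\newcommand{\MDd}{MD$^{\downarrow}$}
\newcommand{\MDu}{MD$^{\uparrow}$}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Much Duplication Does Stochastic Dominance Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A voter ranks $m$ alternatives strictly, and ties are broken uniformly at random. The stochastic dominance comparisons between sets of tied winners follow from Kelly's axiom, Responsiveness and Monotone Duplication, by passing through multisets. We ask how many copies of an alternative these multisets must contain. In the worst case the answer is exactly $\lfloor m/2\rfloor$. As $m$ grows, the fraction of comparisons derivable with $h$ copies tends to $0$ if $h\le c_1\log m$, to $1/3$ if $2^{c_2\sqrt{\log m}}\le h=o(\sqrt m)$, and to $1$ if $h/\sqrt m\to\infty$, for absolute constants $c_1,c_2>0$. With boundedly many copies, every fixed sound list of axioms whose instances are recognized by a finite automaton derives only an $O(m^{-1/2})$ fraction.
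\end{abstract}

\section{Introduction}
Consider a voter with a strict order $Q$ over $C=\{1,\ldots,m\}$, where $m\ge2$ and smaller numbers are better. An election returns a set of tied winners, one of which is then drawn uniformly. We identify sets, and also nonempty multisets, with their uniform lotteries.

For a multiset $Z$, let $Z(i)$ be the multiplicity of alternative $i$. For a \emph{cut} $t\in\{0,\ldots,m\}$, let $Z_t=Z(1)+\cdots+Z(t)$ and $\bar Z_t=|Z|-Z_t$ count the elements above and below the cut. Then $A$ \emph{stochastically dominates} $B$, written $A\sd B$, if $A_t/|A|\ge B_t/|B|$ for all $t$. A \emph{comparison} is a pair $(X,Y)$ of distinct nonempty sets with $X\sd Y$, and $\DD_m$ is the set of all comparisons. We always write $k=|X|$ and $\ell=|Y|$.

\citet{meir} shows that three classical axioms account for every comparison between Plurality outcomes that differ by one vote. To reach the remaining comparisons he allows multisets and adds a duplication axiom. The voter is thus asked to rank objects that no election returns. For example, to conclude that $\{1,2,4,5\}$ is better than $\{1,\ldots,6\}$, she can triple the first set, double the second, and compare them element by element. We will see that two copies are not enough here. Our question is how far from ordinary sets she has to go, and whether a better choice of axioms would spare her this.

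\subsection{Axioms}
We use the weak forms of the axioms in \citet{meir}, and let them apply to all nonempty multisets.

\medskip
\noindent
\begin{tabular}{|l|p{3.3cm}|p{6.4cm}|}
\hline
Axiom & Origin & $A\succeq B$ holds whenever\\
\hline\hline
\textbf{K} & \citet{kelly} & $a\le b$ for all $a\in A$, $b\in B$\\
\hline
\textbf{R} & Responsiveness \citep{roth} & $B$ arises from $A$ by replacing one element with a worse one\\
\hline
\textbf{\MDd} & Monotone Duplication \citep{meir} & $B$ arises from $A$ by replacing its $i$-th best element with $g_i$ copies, $0\le g_1\le g_2\le\cdots$\\
\textbf{\MDu} & & $A$ arises from $B$ by replacing its $i$-th best element with $g_i$ copies, $g_1\ge g_2\ge\cdots\ge0$\\
\hline
\end{tabular}
\medskip

We call the $g_i$ \emph{multipliers}. The third classical axiom, G \citep{gardenfors}, is a special case of MD. With equal multipliers, MD says that $Z$ and its $p$-fold copy $pZ$ are indifferent.

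A \emph{derivation} of $(X,Y)$ is a chain $X\succeq\cdots\succeq Y$ in which each step is an instance of an axiom.\footnote{Our constructions use only R and MD. Some step in a derivation of a comparison changes the lottery, and the strict forms of R and MD apply to such a step. So we need not track strictness.} It \emph{uses $h$ copies} if no multiplicity in it exceeds $h$. The axioms are \emph{sound}: each instance has $A\sd B$. Hence every $Z$ in the derivation satisfies
\begin{equation}\label{eq:sandwich}
Y_t/\ell\ \le\ Z_t/|Z|\ \le\ X_t/k\qquad\text{for all }t.
\end{equation}
Reversing $Q$ and exchanging the two sides maps derivations to derivations, and swaps $k$ with $\ell$. We refer to this as \emph{symmetry}.

\subsection{Contribution}
For $h\ge1$, let $f(m,h)$ be the fraction of $\DD_m$ that K+MD+R derive with $h$ copies. We prove three results.
\begin{enumerate}
\item $f(m,h)=1$ if and only if $h\ge\lfloor m/2\rfloor$ (Theorem~\ref{th:all}).
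\item Any fixed sound finite-state list of axioms, on multisets of bounded multiplicity, derives an $O(m^{-1/2})$ fraction of $\DD_m$ (Theorem~\ref{th:automata}). Up to a constant factor, it does no better than Responsiveness alone. The result concerns axioms that assert a comparison outright, as those above do, and not rules that have other set comparisons as premises.
\item $f(m,h)$ tends to $0$ for $h\le c_1\log m$, to $1/3$ for $2^{c_2\sqrt{\log m}}\le h=o(\sqrt m)$, and to $1$ for $h/\sqrt m\to\infty$ (Theorem~\ref{th:regimes}). We do not determine its behavior between these ranges.
\end{enumerate}

The closest earlier result is the completeness of K+MD+R \citep[Theorem~4]{meir}. Its proof uses only multisets of size at most $\max(k,\ell)$, but it takes the numbers $\lceil j\ell/k\rceil-\lceil(j-1)\ell/k\rceil$ to be monotone in $j$. For $(k,\ell)=(4,6)$ they are $2,1,2,1$. The statement is nevertheless correct. Theorem~\ref{th:all} implies it, and our proof shows that multisets of size $\Omega(m^2)$ cannot be avoided. Extensions of preferences to sets are surveyed by \citet{bbp}, and \citet{ces} study those consistent with expected utility. \citet{ge} treat such axioms as formulas of a logic, in order to search for impossibility theorems. We know of no earlier bounds on the copies that a derivation needs, or on the share of comparisons that a list of axioms explains.

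\section{Deriving All Comparisons}
The first lemma follows the last two cases in the proof of \citet[Lemma~1]{meir}, and adds a bound on multiplicities.

\begin{lemma}\label{lem:basic}
Let $A,B$ have multiplicities at most $h$. Then $A\succeq B$ is derivable with $h$ copies in each of these cases:
\begin{enumerate}
\item[(a)] $|A|\le|B|$, and $A_t\ge\min(B_t,|A|)$ for all $t$;
\item[(b)] $A\sd B$, and the two sizes differ by at most one.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $n=|A|$, and let $B'$ consist of the $n$ best elements of $B$. Then $B'\succeq B$ by \MDu. List $A$ and $B'$ as $a_1\le\cdots\le a_n$ and $b_1\le\cdots\le b_n$. By assumption $a_i\le b_i$ for all $i$. So R leads from $A$ to $B'$ through the sorted lists $(a_1,\ldots,a_s,b_{s+1},\ldots,b_n)$. In each list, entries $h$ places apart are distinct, since $a_i<a_{i+h}\le b_{i+h}$ and $b_i<b_{i+h}$.

(b) By symmetry let $n=|A|\le|B|$. Then $A_t\ge nB_t/|B|$. This exceeds $B_t-1$ if $B_t\le n$, and equals $n$ otherwise. So (a) applies.
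\end{proof}

Our lower bounds for K+MD+R rest on the following fact, which is immediate from the monotonicity of the multipliers.

\begin{observation}\label{obs:cut}
Let $A\succeq B$ be a step, and let $A_t,\bar A_t,B_t,\bar B_t>0$. Then the step is not an instance of K. If it is an instance of MD, let $c$ be the multiplier of the worst element above the cut. Then $c\ge1$, and
\[
\text{\MDd:}\quad B_t\le cA_t,\ \ \bar B_t\ge c\bar A_t;\qquad\quad
\text{\MDu:}\quad A_t\ge cB_t,\ \ \bar A_t\le c\bar B_t.
\]
In each case the first (second) inequality is tight exactly when all multipliers above (below) the cut equal $c$.
\end{observation}

\begin{theorem}\label{th:all}
Axioms K+MD+R derive every comparison with $\lfloor m/2\rfloor$ copies. For $m\ge4$, the comparison $X=C\setminus\{\lceil m/2\rceil,m\}$, $Y=C$ cannot be derived with fewer.
\end{theorem}
\begin{proof}
For the upper bound, let $k\le\ell$ by symmetry. If $k=1$, let $y$ be the best element of $Y$. Then $X=\{y\}$ or $X\succeq\{y\}$ by R, and $\{y\}\succeq Y$ by \MDu.

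For $k\ge2$ we find integers $1\le q\le p\le m/2$ with $|pk-q\ell|\le1$. Then Lemma~\ref{lem:basic}(b) gives $X\succeq pX\succeq qY\succeq Y$ with $p$ copies. If $g=\gcd(k,\ell)\ge2$, take $p=\ell/g$ and $q=k/g$. Otherwise $k<\ell$, and some $1\le p\le\ell/2$ has $pk\equiv\pm1\pmod\ell$. Write $pk=q\ell\pm1$. Then $q\ge1$ because $pk\ge2$, and $q\le p$ because $pk+1\le p\ell$.

For the lower bound, note that $X\sd C$, since $(t-1)/(m-2)\ge t/m$ for $t\ge m/2$. Fix a derivation.
\begin{itemize}
\item Let $m=2a$. By \eqref{eq:sandwich}, every $Z$ in the derivation has $Z_a=\bar Z_a$. By Observation~\ref{obs:cut}, there are no K steps, and all MD steps have equal multipliers and preserve the lottery. So the first step $A\succeq B$ that lowers the probability of alternative $1$ is an R step. With $z=A(1)$, we have $|A|=z(m-2)$ and $B(1)=z-1$. Now \eqref{eq:sandwich} gives $(z-1)m\ge z(m-2)$, that is, $z\ge m/2$. In particular $|A|\ge m(m-2)/2$.

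\item Let $m=2a+1$, and suppose that the derivation uses $a-1$ copies. Take $t=a+1$, so that $(X_t,\bar X_t)=(a,a-1)$ and $(Y_t,\bar Y_t)=(a+1,a)$. By \eqref{eq:sandwich}, the quantity $\varphi(Z)=aZ_t-(a+1)\bar Z_t$ stays nonnegative.

Let $A\succeq B$ be the first step that changes $Z_t/|Z|$. Then $(A_t,\bar A_t)=(ga,g(a-1))$ for an integer $g$, and $\varphi(A)=g$. Since $A_t\le(a+1)(a-1)$, we have $g<a$. An R step would give $\varphi(B)=g-(2a+1)<0$. So the step is an MD step, and one of its inequalities in Observation~\ref{obs:cut} is strict. For \MDu{} this gives $c\varphi(B)\le g-a<0$, which is impossible.

For \MDd{} it gives $\varphi(B)\le cg-a$, so $cg\ge a$. Then
\[a(a-1)\ \le\ cg(a-1)\ =\ c\bar A_t\ \le\ \bar B_t\ \le\ a(a-1),\]
and equality holds throughout. Thus $cg=a$, all multipliers below the cut equal $c$, and $B$ has $a-1$ copies of each alternative below the cut. So $c$ divides both $a$ and $a-1$. This forces $c=1$ and $g=a$, a contradiction.\qedhere
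\end{itemize}
\end{proof}

The hard pair arises under Plurality. Add a candidate who is ranked last and has no votes, and let all others be tied at three votes. Two voters can change the outcome from $Y$ to $X$ by moving to the new candidate. So a move of one voter needs no duplication, while a move of two can need linearly many copies.

\section{The Typical Comparison}
Let $\Pr$ be the uniform measure on all $4^m$ pairs of subsets. Call the sizes \emph{central} if $k,\ell\in[m/3,2m/3]$. Other sizes have exponentially small probability, and we ignore them when counting. Put
\[S_t=m\,(X_t/k-Y_t/\ell),\]
so that $X\sd Y$ means $\min_tS_t\ge0$.

Fix central sizes, and let $\Pr_{k\ell}$ be $\Pr$ conditioned on them. Let $\mu$ put each alternative in $X$ with probability $k/m$ and in $Y$ with probability $\ell/m$, all independently. Then $\Pr_{k\ell}$ is also $\mu$ conditioned on the sizes, an event of $\mu$-probability $\Omega(1/m)$. Any $m/10$ or more alternatives contribute prescribed numbers of elements to $X$ and $Y$ with $\mu$-probability $O(1/m)$. Hence
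\begin{equation}\label{eq:transfer}
\textstyle\Pr_{k\ell}(E)=O(\mu(E))\quad\text{if $E$ does not depend on some $m/10$ alternatives.}
\end{equation}
The next estimates use standard arguments for ballot problems; see \citet{abr}.

\begin{lemma}\label{lem:ballot}
The following hold for central sizes, with absolute constants.
\begin{enumerate}
\item[(a)] If $1\le T\le m/6$ and $E$ depends only on the first $T$ and last $T$ alternatives, then $\Pr_{k\ell}(\min S\ge-4,\ E)=O(T^2\mu(E)/m)$.
\item[(b)] For $T\ge1$, $\Pr_{k\ell}(\min S\ge-4,\ S_t\le4\text{ for some }t\in[T,m-T])=O(T^{-1/2}/m)$.
\item[(c)] If $1\le u\le m/3$ and $x>0$, then $\Pr_{k\ell}(\min S\ge0,\ S_{m-u}\ge x)=O(\sqrt{u/m}\,/x^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $\mu$, the variables $\xi_i=\frac mkX(i)-\frac m\ell Y(i)$ are i.i.d., with mean $0$, absolute value at most $3$, and variance in $[1,4]$. The \emph{forward walk} has steps $\xi_1,\xi_2,\ldots$, and the \emph{backward walk} has steps $-\xi_m,-\xi_{m-1},\ldots$. When the sizes are $(k,\ell)$, their values at time $t$ are $S_t$ and $S_{m-t}$. For a walk $W$ with either step distribution and $s\ge0$,
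\begin{equation}\label{eq:survive}
\mu(W_i\ge-s\text{ for all }i\le n)=O((s+1)/\sqrt n).
\end{equation}
To see this, assume $s\le\sqrt n$, and stop $W+s$ at the time $\tau$ when it leaves $[0,\sqrt n]$. The variable $M=W_\tau+s+3$ lies in $[0,\sqrt n+6]$ and has mean $s+3$. So the exit is upward with probability at most $(s+3)/\sqrt n$. Also $\mathbb E\tau\le\mathbb EM^2\le(\sqrt n+6)(s+3)$, and Markov's inequality for $\tau>n$ gives \eqref{eq:survive}.

(a) After $T$ steps both walks are at most $3T$. Each stays at least $-4$ for $\lfloor m/6\rfloor$ further steps with probability $O(T/\sqrt m)$. Apply \eqref{eq:transfer}.

(b) By symmetry consider $t\le m/2$, and split the first $t$ forward steps into three nearly equal parts. The walk on the first part stays at least $-4$. The last part, negated and read backward, stays at least $-8$. Given these two parts, the sum of the middle part lies in a prescribed interval of length $8$. Each requirement has probability $O(t^{-1/2})$, the last one by the bound on binomial point probabilities. The next $\lfloor m/6\rfloor$ forward steps and the first $\lfloor m/6\rfloor$ backward steps each contribute a factor $O(m^{-1/2})$. By \eqref{eq:transfer} we get $O(t^{-3/2}/m)$, and we sum over $t\ge T$.

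(c) Stop the backward walk at the time $\tau$ when it becomes negative. By \eqref{eq:survive}, $\mathbb EW_{\min(u,\tau)}^2\le4\,\mathbb E\min(u,\tau)=O(\sqrt u)$. So it stays nonnegative and is at least $x$ at time $u$ with probability $O(\sqrt u/x^2)$. The first $\lfloor m/3\rfloor$ forward steps contribute a factor $O(m^{-1/2})$. Apply \eqref{eq:transfer}.
\end{proof}

\begin{definition}
A pair is \emph{robust} if $S_t\ge1$ at every cut with $Y_t>0$ and $\bar X_t>0$. It is \emph{$T$-typical} if $k$ and $\ell$ are within $T\sqrt m$ of $m/2$, $|\ell-k|\ge\sqrt m/T$, and $S_t>4$ for all $t\in[T,m-T]$.
\end{definition}

Robust pairs satisfy $X\sd Y$. Fix an integer $T$ and let $m\to\infty$. The size conditions fail with probability $O(1/T)+o(1)$. So Lemma~\ref{lem:ballot}(a), with trivial $E$, and Lemma~\ref{lem:ballot}(b) give
\begin{equation}\label{eq:typical}
\Pr(\min S\ge-4,\text{ not $T$-typical})=(O(T^{-1/2})+o(1))/m.
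\end{equation}
For a $T$-typical pair with $k<\ell$, put $\eta=m(\ell-k)/(k\ell)$. Then $0<\eta=o(1)$, both $m/k$ and $m/\ell$ tend to $2$, and
\begin{equation}\label{eq:ends}
S_t=\tfrac mk(X_t-Y_t)+\eta Y_t=\tfrac m\ell(\bar Y_t-\bar X_t)-\eta\bar X_t.
\end{equation}
Reading this at the two ends gives the following.

\begin{observation}\label{obs:ends}
Let $m$ be large in terms of $T$. A $T$-typical pair with $k<\ell$ has $X\sd Y$ if and only if (i) $X_t\ge Y_t$ for all $t\le T$, and (ii) $\bar X_t=0$ or $\bar Y_t>\bar X_t$ for all $t\ge m-T$. In that case every cut has $S_t\ge1$, or $\bar X_t=\bar Y_t=0$, or else $t\le T$ and $X_t=Y_t$. The pair is then robust unless $X_t=Y_t>0$ for some $t\le T$.
\end{observation}

The first part of the next proof is the cycle lemma \citep{dm,spitzer}.

\begin{lemma}\label{lem:count}
$|\DD_m|=(\frac43+o(1))\,4^m/m$, and a fraction $\frac13+o(1)$ of all comparisons are robust.
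\end{lemma}
\begin{proof}
Take distinct nonempty $X,Y$, and consider the $n=|X\cup Y|$ cyclic shifts of their membership pattern along $X\cup Y$. Call a comparison \emph{separated} if $S_t=0$ only when $X_t=Y_t=0$ or $\bar X_t=\bar Y_t=0$. A shift is a comparison exactly when it starts at a minimum of the partial sums. So at least one shift is a comparison, and at most one is separated. Therefore $\sum1/n$, taken over all pairs, lies between the number of separated comparisons and $|\DD_m|$. This sum is $(\frac43+o(1))4^m/m$, as $n$ is concentrated around $3m/4$. By \eqref{eq:ends}, Observation~\ref{obs:ends} and symmetry, $T$-typical comparisons are separated for large $m$. Letting $T\to\infty$ in \eqref{eq:typical} proves the first claim.

Let $d_m$ count the comparisons with $k<\ell$. By symmetry and \eqref{eq:typical}, $d_m\sim|\DD_m|/2$, and it suffices to count robust pairs with $k<\ell$. Fix $i\ge1$ and put $m'=m-i$. Given a pair $(X,Y)$ on $m'$ alternatives, add $i$ new alternatives on top and put the worst of them into $X$. This is a bijection onto the pairs $(X^+,Y^+)$ whose best element is $i$ and lies in $X^+$ only. We have
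\[S^+_{t+i}=\frac m{m'}S_t+\frac{m\bar X_t}{k(k+1)},\]
and the last term lies in $[0,4]$ for central sizes and large $m$. So if either pair is a comparison, then $\min S\ge-4$. Up to the error in \eqref{eq:typical}, we may thus assume that $(X,Y)$ is $T$-typical.

Then $k<\ell$ if and only if $k+1<\ell$. Suppose this holds. We have $S^+_{t+i}>4$ for $t\in[T,m'-T]$. By \eqref{eq:ends}, the new pair is therefore robust exactly when $(X,Y)$ satisfies (ii), and $X_t+1>Y_t$ for all $t\le T$. By Observation~\ref{obs:ends}, this says that $X\sd Y$. Letting $T\to\infty$, the number of robust pairs of this form is $d_{m'}+o(d_m)=(4^{-i}+o(1))d_m$.

If instead the best element $t$ of $X\cup Y$ lies in $Y$, then $S_t\le\eta$. Robustness then requires $\eta\ge1$, which is exponentially unlikely. Finally, the comparisons that avoid the top $I$ alternatives number $|\DD_{m-I}|=(4^{-I}+o(1))|\DD_m|$. So we may sum over $i$, and $\sum_{i\ge1}4^{-i}=\frac13$.
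\end{proof}

\section{Other Axioms with Few Copies}
Encode a pair of multisets as the word $(A(1),B(1))\cdots(A(m),B(m))$.

\begin{definition}
Let $P\ge2$ be an integer. An \emph{axiom system of order $P$} is a nondeterministic finite automaton over $\{0,\ldots,P\}^2$ with at most $10P$ states, such that along each simple cycle each coordinate sums to at most $P$. Its \emph{instances} are the accepted pairs of nonempty multisets. It is \emph{sound} if $A\sd B$ for all instances, of all lengths.
\end{definition}

Any automaton with $N$ states, on multiplicities at most $h$, is a system of order $\max(2,Nh)$. By \citet{buchi}, the definition thus covers every finite list of axioms ``if $\psi(A,B)$ then $A\succeq B$'' on multisets of bounded multiplicity, where $\psi$ is a monadic second-order formula in the order $Q$ and the multiplicities. Derivations are chains of instances, as before.

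\begin{observation}\label{obs:order}
K+MD+R with $h$ copies is a sound system of order $\max(2,h)$.
\end{observation}
\begin{proof}
For K use two states, with loops $(z,0)$ on the first, loops $(0,z)$ on the second, and any letter in between. For R use three states with loops $(z,z)$, joined by letters $(z+1,z)$ and then $(z,z+1)$. For \MDd{} use states $0,\ldots,h$, all initial and accepting. Allow $c\to c'$ on the letter $(x,y)$ if $c\le c'$ and $y$ is a sum of $x$ integers from $[c,c']$. Axiom \MDu{} is symmetric. There are $2h+7$ states in all, and every simple cycle is a loop.
\end{proof}

Fix a sound system of order $P$, let $\eps=1/(10P^2)$, and let $\pi(P)$ count the primes up to $P$. Call a pair \emph{$T$-regular} if
\[X_T/k,\quad \bar X_{m-T}/k,\quad Y_T/\ell,\quad \bar Y_{m-T}/\ell\]
all lie between $(1-\eps)T/m$ and $(1+\eps)T/m$. The next lemma says that a derivation for such a pair can realize only a few size ratios.

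\begin{lemma}\label{lem:ratios}
For each integer $T$ with $\eps^{-2}\le T\le m^{1/7}$, there is a set $\Sigma_T$ of at most $T^{4\pi(P)}$ reals such that $\log(k/\ell)$ is within $2T^6/m$ of $\Sigma_T$ for every derivable $T$-regular comparison.
\end{lemma}
\begin{proof}
By \eqref{eq:sandwich}, every $Z$ in the derivation has $Z_T/|Z|$ and $\bar Z_{m-T}/|Z|$ in the same range as $X$ and $Y$ do. In particular these counts are positive, and $|Z|\ge m/(2T)$.

Consider one step $A\succeq B$ and an accepting run for it. From the part of the run between positions $T$ and $m-T$, delete simple cycles until fewer than $10P$ letters remain. Let $(a,b)\ne(0,0)$ be the coordinate sums of a deleted cycle. This cycle can be inserted into that part of the original run any number $i$ of times. By soundness,
\[\frac{A_T}{|A|+ia}\ge\frac{B_T}{|B|+ib},\qquad\frac{\bar A_{m-T}}{|A|+ia}\le\frac{\bar B_{m-T}}{|B|+ib}.\]
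Letting $i\to\infty$ gives $bA_T\ge aB_T$ and $b\bar A_{m-T}\le a\bar B_{m-T}$. So $a,b>0$, and
\[\frac{1-\eps}{1+\eps}\cdot\frac{|A|}{|B|}\ \le\ \frac ab\ \le\ \frac{1+\eps}{1-\eps}\cdot\frac{|A|}{|B|}.\]
Distinct fractions with terms in $\{1,\ldots,P\}$ differ by a factor of at least $1+P^{-2}$, which exceeds $(\frac{1+\eps}{1-\eps})^2$. Hence all these cycles have the same ratio $\sigma=a/b$. If there are none, put $\sigma=1$. At most $2T+10P\le3T$ letters lie outside the deleted cycles, so $\bigl||A|-\sigma|B|\bigr|\le3TP^2$. Dividing by $|A|$, and using $6P^2\le T$, we get
\begin{equation}\label{eq:step}
\bigl|\log(|A|/|B|)-\log\sigma\bigr|\le2T^3/m.
\end{equation}

The derivation may be long, but few of its steps matter. Let the \emph{signature} of $Z$ consist of its best alternative, its worst alternative, and their multiplicities. At most $T^2P^2\le T^3$ signatures occur. If $Z\sd Z'$ have the same signature, the best alternative shows that $|Z|\le|Z'|$, and the worst shows that $|Z|\ge|Z'|$. Starting from $X$, jump to the last multiset with the current signature, take one step, and repeat. Jumps preserve the size, so $k/\ell$ is a product of at most $T^3$ step ratios $|A|/|B|$.

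Let $\Sigma_T$ consist of the logarithms of products of at most $T^3$ fractions with terms in $\{1,\ldots,P\}$. The exponent of each prime in such a product takes at most $2T^3\log_2P+1\le T^4$ values. The lemma now follows from \eqref{eq:step}.
\end{proof}

\begin{theorem}\label{th:automata}
A sound axiom system of order $P$ derives at most a fraction $2^{O(P)}/\sqrt m$ of $\DD_m$. The implied constant is absolute.
\end{theorem}
\begin{proof}
We may assume that $m$ is large and $P\le\log_2m$, as otherwise the bound is trivial. Consider the scales $T_j=2^j\eps^{-2}$, $j\ge0$, that are at most $m^{1/7}$. For central sizes, Hoeffding's inequality gives
\[\mu(\text{not $T$-regular})\le8e^{-2\eps^2T/9}.\]
By \eqref{eq:transfer}, the pairs that are not regular at the largest scale have probability $O(m^{-2})$.

Classify the other derivable comparisons by the least $j$ for which they are $T_j$-regular. By Lemma~\ref{lem:ratios}, for each $\ell$ only $O(T_j^{6+4\pi(P)})$ values of $k$ are possible, and each has probability $O(m^{-1/2})$. Given the sizes, apply Lemma~\ref{lem:ballot}(a) to the event ``not $T_{j-1}$-regular'', or to the trivial event if $j=0$. This gives conditional probability $O(T_j^2e^{-2^j/9}/m)$. With $n=12\pi(P)$, the total over all classes is at most
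\[O(m^{-3/2})\sum_{j\ge0}T_j^{\,n}e^{-2^j/9}\ \le\ O(m^{-3/2})\,(18n\eps^{-2})^n,\]
because $x^ne^{-x/18}\le(18n)^n$. The last factor is $P^{O(\pi(P))}=2^{O(P)}$, by Chebyshev's bound $\pi(P)=O(P/\log P)$. Finally, $\Pr(\DD_m)=\Theta(1/m)$ by Lemma~\ref{lem:count}.
\end{proof}

The rate $m^{-1/2}$ is tight. Axiom R alone derives all comparisons with $k=\ell$. Together with the $2^m$ pairs $X=Y$, these are two-colored Motzkin paths of length $m$. Their number is the Catalan number $\frac1{m+2}\binom{2m+2}{m+1}=\Theta(4^m/m^{3/2})$.

\section{Three Regimes of Monotone Duplication}
We return to K+MD+R. We show that robust comparisons need few copies, and that almost all others need order $\sqrt m$. The first proof uses the classical fact that high finite differences of the logarithm are very small.

\begin{lemma}\label{lem:robust}
Every robust comparison with central sizes is derivable with $2^{O(\sqrt{\log m})}$ copies.
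\end{lemma}
\begin{proof}
By symmetry let $k\le\ell$, so that $x=\log(\ell/k)\in[0,\log2]$. Put $r=\lceil\sqrt{\log_2(4m)}\,\rceil$, $a=4^r$ and $L=3a2^r$.

\emph{Approximating the size ratio.} For $1\le j\le r$, let $\lambda_j$ be the absolute value of the $j$-th forward difference of $\log$ at $a$. It is a sum of $2^{j-1}$ terms of the form $\pm\log\frac{b+1}b$, with integers $a\le b<a+r$. By the mean value theorem, $\lambda_j=(j-1)!/\zeta^j$ for some $\zeta\in[a,a+r]$. Hence
\[\frac x{\lambda_1}\le3a,\qquad\frac{\lambda_j}{\lambda_{j+1}}\le a\Bigl(1+\frac ra\Bigr)^r\le3a,\qquad\lambda_r\le\Bigl(\frac ra\Bigr)^r\le2^{-r^2}\le\frac1{4m}.\]
Expand $x$ greedily in $\lambda_1,\ldots,\lambda_r$, using each at most $3a$ times. This gives at most $L$ terms $\log(p/q)$, with $p,q\le2a$, whose sum lies in $[x-\frac1{4m},x]$ and is nonnegative. Each term has absolute value at most $1/4$. Order them by taking a positive term when the current sum is at most $0$ and a negative term otherwise, as long as both kinds remain. Then all partial sums lie in $[-\frac14,x+\frac14]$.

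\emph{Resizing.} A \emph{move} replaces a multiset $Z$ of size $n$ with the multiset $Z'$ of size $n'$ given by $Z'_t=\lfloor n'Z_t/n\rfloor$. We allow $n'=n\pm1$, $n'=pn$, and $n'=n/q$ when $q$ divides $n$. Then $Z\sd Z'$, each cumulative probability drops by less than $1/n'$, and $\bar Z_t=0$ implies $\bar Z'_t=0$. Each move is derivable: the first kind by Lemma~\ref{lem:basic}(b), the second by MD, and the third as $Z\succeq qZ'\succeq Z'$ by both.

Start from $HX$, where $H=72aL$. For each term $\log(p/q)$ in turn, decrease the size by unit moves until $q$ divides it, multiply it by $p$, and divide it by $q$. This takes at most $3aL$ moves in all. While sizes are at least $Hm/6$, each move lowers cumulative probabilities by at most $6/(Hm)$, and each unit move lowers the logarithm of the size by at most the same amount. Both losses total at most $18aL/(Hm)=1/(4m)$. By induction, the sizes do stay at least $Hke^{-1/2}\ge Hm/5$. They never exceed $2aHm$.

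The final size $n$ satisfies $0\le\log(H\ell/n)\le1/(2m)$. Increase it to $H\ell$ by unit moves, at a further loss of at most $\sum_{i=n+1}^{H\ell}1/i\le1/(2m)$. The resulting multiset $A$ has $A_t/|A|\ge X_t/k-1/m$ for all $t$, and $\bar A_t=0$ whenever $\bar X_t=0$. By robustness $A\sd HY$. The sizes are equal, so $A\succeq HY\succeq Y$ is derivable.

Throughout the moves, cumulative probabilities are at most $1/m$ below those of $X$. So each alternative has probability at most $1/k+1/m\le4/m$, and multiplicity at most $8aH$. By Lemma~\ref{lem:basic}, the whole derivation uses $8aH=2^{O(r)}$ copies.
\end{proof}

\begin{lemma}\label{lem:sqrt}
Let a comparison have central sizes with $D=\ell-k>0$. Suppose that every cut has $X_t\ge Y_t$, or $\bar X_t=0$, or $S_t\ge1$. Then it is derivable with $O(D+m/D)$ copies.
\end{lemma}
\begin{proof}
Put $d=\lceil3D^2/k\rceil$, $q=\lceil dk/D\rceil$ and $p=q+d$. Then $3D\le q\le3D+k/D+1$, and $e=q\ell-pk=qD-dk$ lies in $[0,D)$. In particular $q\le p\le2q$. We check Lemma~\ref{lem:basic}(a) for $A=pX$ and $B=qY$. Its condition is clear at cuts with $X_t\ge Y_t$ or $\bar X_t=0$. At the other cuts,
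\[pX_t-qY_t=\frac{q\ell}mS_t-\frac{eX_t}k\ \ge\ \frac q3-D\ \ge\ 0.\qedhere\]
\end{proof}

The next lemma shows that a single cut with $X_t=Y_t>0$ constrains a derivation far below that cut.

\begin{lemma}\label{lem:touch}
Let $D=\ell-k>0$ and $X_t=Y_t=j>0$, and let $(X,Y)$ be derivable with $h$ copies. Then $X_s\ge Y_s$ for every $s\ge t$ with $\bar X_s>htD$.
\end{lemma}
\begin{proof}
Fix such an $s$. By \eqref{eq:sandwich}, the odds $\bar Z_t/Z_t$ stay between $\bar X_t/j$ and $(\bar X_t+D)/j$. So each step raises them by a factor of at most $1+D/\bar X_t<1+1/(ht)$. Observation~\ref{obs:cut} applies at the cut $t$, and there are no K steps. We show that no step $A\succeq B$ increases $Z_s/Z_t$, which proves the lemma.

Note that $A_t,B_t\le ht$. An R step across the cut $t$ would raise the odds by a factor of at least $A_t/B_t\ge1+1/(ht)$. So R steps preserve $Z_t$, and they do not increase $Z_s$.

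Consider an MD step, with $c\le h$ as in Observation~\ref{obs:cut}. If the first inequality there were strict, the odds would rise by a factor of at least $cA_t/B_t$ (for \MDd) or $A_t/(cB_t)$ (for \MDu). By integrality this factor is again at least $1+1/(ht)$. So all multipliers above the cut $t$ equal $c$. If the same holds above the cut $s$, then $Z_s/Z_t$ is preserved.

Suppose it does not. Put $\nu(Z)=j|Z|/Z_t$. By \eqref{eq:sandwich}, $\nu(Z)\in[k,\ell]$, and
\[j\bar Z_s/Z_t=\nu(Z)\,\bar Z_s/|Z|\ \ge\ \bar X_s.\]
For \MDd, all multipliers are at least $c$, and those below the cut $s$ are at least $c+1$. So $|B|\ge c|A|+\bar A_s$, and $\nu(B)-\nu(A)\ge j\bar A_s/(cA_t)$. For \MDu{} we similarly have $|A|\le c|B|-\bar B_s$, and $\nu(B)-\nu(A)\ge j\bar B_s/(cB_t)$. In both cases $\nu(B)-\nu(A)\ge\bar X_s/h>D$, which is impossible.
\end{proof}

\begin{theorem}\label{th:regimes}
There are absolute constants $c_1,c_2>0$ such that, for $h=h(m)$ and $m\to\infty$:
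\begin{enumerate}
\item $f(m,h)\to0$ if $h\le c_1\log m$;
\item $f(m,h)\to\frac13$ if $h\ge2^{c_2\sqrt{\log m}}$ and $h=o(\sqrt m)$;
\item $f(m,h)\to1$ if $h/\sqrt m\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Observation~\ref{obs:order} and Theorem~\ref{th:automata}, $f(m,h)\le2^{O(h)}/\sqrt m$.

(2) Lemmas~\ref{lem:count} and~\ref{lem:robust} give $f(m,h)\ge\frac13-o(1)$. It remains to show that the derivable comparisons that are not robust have probability $o(1/m)$. Fix $T$ and $0<\delta\le1/6$, and put $u=\lfloor\delta m\rfloor$ and $s=m-u$. Consider such a comparison that is $T$-typical, with $D=\ell-k>0$ by symmetry.

By Observation~\ref{obs:ends}, $X_t=Y_t>0$ for some $t\le T$. Since $D\le2T\sqrt m$, we have $htD=o(m)$. On the other hand, $\bar X_s\ge u/3$ outside an event of exponentially small probability. So Lemma~\ref{lem:touch} gives $X_s\ge Y_s$. As $X_s\ge k-u\ge k/2$,
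\[S_s\ \ge\ mX_s\Bigl(\frac1k-\frac1\ell\Bigr)\ \ge\ \frac D2\ \ge\ \frac{\sqrt m}{2T}.\]
By Lemma~\ref{lem:ballot}(c), comparisons with this property have probability $O(\sqrt\delta\,T^2/m)$. Adding \eqref{eq:typical}, the probability in question is at most
\[\bigl(O(\sqrt\delta\,T^2)+O(T^{-1/2})+o(1)\bigr)/m.\]
Let $\delta\to0$, and then $T\to\infty$.

(3) For fixed $T$ and large $m$, Observation~\ref{obs:ends}, Lemma~\ref{lem:sqrt} and symmetry show that every $T$-typical comparison is derivable with $O(T\sqrt m)\le h$ copies. By \eqref{eq:typical} and Lemma~\ref{lem:count}, $f(m,h)\ge1-O(T^{-1/2})-o(1)$. Let $T\to\infty$.
\end{proof}

\end{document}
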